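\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wbar}{\overline{w}}

\title{Counting The Local Minimizers of The Quartic Penalty\\ for Boolean Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask how many local minimizers can be created when a Boolean polynomial program in $n$ variables is replaced by its quartic penalty approximation of Ginzburg-Landau type. For a fixed objective and a small penalty parameter there are $2^n$ of them, one for each feasible point. We first prove that the maximum over all multilinear objectives lies between $(n-1)!/2^{n-1}$ and $e^2n!$, and that the lower bound can be reached inside an arbitrarily small neighborhood of one Boolean point. For each fixed degree $d\geq4$, the maximum has exactly the same exponential growth rate as the maximal number of strict local minimizers of an arbitrary real polynomial of degree $d$. This rate lies between $\lfloor d/2\rfloor$ and $d-1$. Next, we show that $2^n$ is exceeded by an exponential factor already for Quadratic Unconstrained Binary Optimization (QUBO) and for Max-Cut with real weights. In other words, $n$ identical bistable units with symmetric linear coupling and no self-coupling can have exponentially more stable steady states than the uncoupled units.

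\medskip
\noindent\textbf{Keywords} Boolean polynomial programs $\cdot$ Ginzburg-Landau penalty $\cdot$ Local minimizers $\cdot$ Multistability

\noindent\textbf{Mathematics Subject Classification} 90C09 $\cdot$ 90C26 $\cdot$ 14P05 $\cdot$ 37N40
\end{abstract}

\section{Introduction}\label{sec:intro}

Boolean programs have been attacked with differential equations for about forty years, at least since the networks of Hopfield and Tank \cite{HT}. A recurring choice is to place each variable in a quartic double well and to let the objective couple the wells. For quadratic objectives, this energy underlies coherent Ising machines \cite{Wang} and simulated bifurcation \cite{Goto}. Niu and Glowinski \cite{NG} use it for a polynomial objective $\Pi$ of any degree. To minimize $\Pi$ over $\{\pm1\}^n$, they compute steady states of the gradient flow and of the heavy ball flow of
\begin{equation}\label{eq:Jeps}
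J_\varepsilon(V)=\frac1{4\varepsilon}\sum_{i=1}^n(v_i^2-1)^2+\frac c2\|V\|_2^2+\Pi(V),
\end{equation}
and round the result. Every local minimizer with a positive definite Hessian is an attractor of both flows. The Boolean program has $2^n$ candidate solutions, so it is natural to ask: \emph{how many candidate solutions can the penalized problem have?}

Three groups of earlier results bear on this question. First, there are settings in which the answer is at most $2^n$. For fixed $\Pi$ and small $\varepsilon$, the minimizers of the uncoupled wells continue by the implicit function theorem, as in the theory of weakly coupled bistable units \cite{MS}. Liu, Wang, Xiao and Yu \cite[Proposition 2.7]{Liu} prove in this regime that the quartic relaxation of an Ising problem has exactly $2^n$ local minimizers. Banerjee, Mahapatra and Chaudhury \cite{BMC} use concave penalties on a box, for which the local minimizers are vertices, and match them with the one-flip minima of the Ising problem.

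Second, there are studies of stronger coupling in the quadratic case. Yamamura, Mabuchi and Ganguli \cite{YMG} analyze the critical points for random couplings by methods of statistical physics. Bronski, DeVille, Ferguson and Livesay \cite{Bronski} show, in a related network model, that the number of stable states need not be monotone in the coupling strength. We have not found in the literature a multilinear $\Pi$ for which \eqref{eq:Jeps} has more than $2^n$ strict local minimizers.

Third, there is the classical problem of bounding the number of local minimizers, or of isolated zeros, of a general real polynomial \cite{CLR,Durfee}. The functional \eqref{eq:Jeps} looks very far from general. When $\Pi$ is multilinear, its restriction to each line parallel to a coordinate axis is one fixed double well plus an affine function, whatever the degree of $\Pi$.

Our method is to build landscapes through a finite sequence of singular limits, using the fact that a minimizer with a positive definite Hessian survives small perturbations.

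\emph{Our contributions} are the following:
(1) With no restriction on the degree, the maximal number of strict local minimizers is $n!\,e^{O(n)}$, with explicit bounds on both sides (Corollary \ref{cor:factorial}). It exceeds $2^n$ already for $n=9$.
(2) For each degree $d\geq4$, the counting problem is equivalent to the classical one for general polynomials, up to the addition of $d-1$ variables (Theorem \ref{thm:high} and Corollary \ref{cor:rate}). The lower bound holds for every separable $C^2$ penalty that is not concave (Corollary \ref{cor:other}).
(3) For QUBO and Max-Cut problems, the exponential growth rate is strictly larger than $2$ (Theorem \ref{thm:qubo} and Corollary \ref{cor:maxcut}). This is the harder case. It rests on the fact that a cubic polynomial plus a single fourth power can have arbitrarily many strict local minimizers (Proposition \ref{prop:cubic}).

\section{Problem Formulations}\label{sec:form}

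A polynomial is \emph{multilinear} if it has degree at most one in each variable. Every real function on $\{\pm1\}^n$ is represented by exactly one multilinear polynomial \cite{BH}, and we always take $\Pi$ in this form. This rules out objectives that simply cancel the penalty. We fix $\varepsilon>0$ and $c\geq0$ with $a=1-c\varepsilon>0$, so that each variable does lie in a double well. The function $\varepsilon a^{-2}J_\varepsilon(\sqrt a\,V)$ then has the form
\begin{equation}\label{eq:J}
J(V)=\sum_{i=1}^n w(v_i)+\Pi(V),\qquad w(v)=\frac14(v^2-1)^2,
\end{equation}
with a new multilinear $\Pi$ of the same degree, and every such $\Pi$ arises in this way. It is therefore enough to study \eqref{eq:J}. For $c=0$, the value recommended in \cite{NG}, this reduction does not move the minimizers.

We use the following notation:
\begin{itemize}
\item $\mu(n,d)$ is the largest number of strict local minimizers of \eqref{eq:J} in $\R^n$, over all multilinear $\Pi$ of degree at most $d$;
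\item $\mu(n)=\mu(n,n)$ is the same number with no restriction on the degree;
\item $p(n,d)$ is the largest number of strict local minimizers of an arbitrary real polynomial of degree at most $d$ on $\R^n$.
\end{itemize}
A \emph{nondegenerate minimizer} is a critical point with a positive definite Hessian. Convergence of functions always means uniform convergence on compact sets, together with the derivatives of order one and two. We will use two standard lemmas.

\begin{lemma}\label{lem:sard}
If a polynomial $F$ has $M$ strict local minimizers, then $F(V)-B^\top V$ has at least $M$ nondegenerate minimizers for some vector $B$.
\end{lemma}
\begin{proof}
Surround the $M$ points by disjoint closed balls such that $F$ is larger on each boundary than at the center. For small $B$, the minimum of $F(V)-B^\top V$ over each ball is interior. By Sard's theorem we can take for $B$ a regular value of $\nabla F$, and then the Hessians at these points are invertible.
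\end{proof}

\begin{lemma}\label{lem:persist}
The following statements hold for $L$ large enough.
\begin{itemize}
\item[(i)] If $F_L\to F$ and $Y_0$ is a nondegenerate minimizer of $F$, then $F_L$ has a nondegenerate minimizer that tends to $Y_0$.
\item[(ii)] Let $X_0$ be a nondegenerate minimizer of a polynomial $A(X)$, let $F_L(X,Y)\to F(X,Y)$, and let $Y_0$ be a nondegenerate minimizer of $F(X_0,\cdot)$. Then $LA(X)+F_L(X,Y)$ has a nondegenerate minimizer that tends to $(X_0,Y_0)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) On any sufficiently small closed ball centered at $Y_0$, the Hessian of $F$ is positive definite and the boundary values exceed the value at $Y_0$. Both properties pass to $F_L$.

(ii) Substitute $X=X_0+X'/\sqrt L$ and subtract $LA(X_0)$. The resulting function converges to $\frac12X'^\top\nabla^2A(X_0)X'+F(X_0,Y)$, and (i) applies.
\end{proof}

The upper bounds come from B\'ezout's theorem, as in the count of Nash equilibria in \cite{MM}. Its multihomogeneous form \cite{MoSo} states that if $f_i$ has degree at most $d_{ij}$ in $v_j$, then the system $f_1=\dots=f_n=0$ has at most $\operatorname{per}(d_{ij})$ isolated solutions in $\mathbb C^n$, where $\operatorname{per}$ denotes the permanent.

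\begin{proposition}\label{prop:upper}
For $d\geq2$ we have
\[
p(n,d)\leq(d-1)^n,\qquad \mu(n,d)\leq\max\{3,d-1\}^n,\qquad \mu(n)<e^2n!.
\]
Moreover, the limits
\[
\rho_d=\lim_{n\to\infty}\mu(n,d)^{1/n}=\sup_n\mu(n,d)^{1/n},\qquad
\rho_d^{*}=\lim_{n\to\infty}p(n,d)^{1/n}=\sup_np(n,d)^{1/n}
\]
exist.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:sard} it suffices to count nondegenerate minimizers, which are isolated complex zeros of the gradient. The ordinary B\'ezout theorem gives the first two bounds. The polynomial $\partial J/\partial v_i$ has degree $3$ in $v_i$ and degree at most $1$ in each other variable. Hence
\[
\mu(n)\leq\operatorname{per}(\one\one^\top+2I_n)=\sum_{k=0}^n\binom nk2^k(n-k)!=n!\sum_{k=0}^n\frac{2^k}{k!}<e^2n!.
\]
Adding functions of disjoint sets of variables shows that $\mu(\cdot,d)$ and $p(\cdot,d)$ are supermultiplicative. The last assertion is then Fekete's lemma.
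\end{proof}

\section{Estimating The Number of Local Minimizers in High Degree}\label{sec:high}

We now show that $d-1$ additional variables are enough to reproduce the local minimizers of any polynomial of degree $d$.

\begin{theorem}\label{thm:high}
Let $2\leq d\leq n$ and $\delta>0$. There is a multilinear $\Pi$ of degree at most $d$ such that the functional \eqref{eq:J} has at least
\begin{equation}\label{eq:lower}
p(n-d+1,d)\prod_{j=2}^{d-1}\left\lfloor\frac j2\right\rfloor
\end{equation}
nondegenerate minimizers within Euclidean distance $\delta$ of the Boolean point $\one=(1,\dots,1)$.
\end{theorem}

The first step of the proof is a known spanning property of products of linear forms in general position. It is the algebraic content of Chung-Yao interpolation \cite{CY}.

\begin{proof}
For $Y\in\R^n$ put
\[
z_j=\sum_{i=1}^n i^{\,j-1}y_i\quad(1\leq j\leq n),\qquad E_j=\{Y:z_1=\dots=z_j=0\}.
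\]
Vandermonde matrices being invertible, $z_1,\dots,z_n$ are coordinates on $\R^n$. For the same reason, a nonzero vector of $E_{j-1}$ has at least $j$ nonzero entries.

\smallskip
\noindent$\rhd$ \textit{For $2\leq j\leq n$, every polynomial of degree at most $j$ on $E_{j-1}$ is the restriction of a multilinear polynomial of degree at most $j$:}
Write $y_S=\prod_{i\in S}y_i$, and let $|S|\leq j-1$. The forms $y_i$ with $i\notin S$ have no common zero in $E_{j-1}\setminus\{0\}$, so they span the dual of $E_{j-1}$. For any linear form $\ell$, the product $\ell\,y_S$ thus agrees on $E_{j-1}$ with a linear combination of the monomials $y_{S\cup\{i\}}$, $i\notin S$. Induction on the degree proves the claim.

\smallskip
\noindent$\rhd$ \textit{Passing from $E_{d-1}$ to $E_1$:}
Put $M_j=p(n-d+1,d)\prod_{i=j}^{d-1}\lfloor i/2\rfloor$. For $j=d,d-1,\dots,2$, we construct a multilinear polynomial $\Pi_j$ of degree at most $d$ whose restriction to $E_{j-1}$ has at least $M_j$ nondegenerate minimizers. Since $\dim E_{d-1}=n-d+1$, the polynomial $\Pi_d$ is provided by Lemma \ref{lem:sard} and the first step.

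Suppose that $\Pi_{j+1}$ has been constructed, with $2\leq j\leq d-1$. Write its restriction to $E_{j-1}$ as $F(z_j,Z)$, where $Z=(z_{j+1},\dots,z_n)$. The function $F(0,\cdot)$ has $M_{j+1}$ nondegenerate minimizers. By Lemma \ref{lem:persist}(i), so does $F(s,\cdot)$ for all $s$ near $0$. Choose distinct such values $s_1,\dots,s_{\lfloor j/2\rfloor}$ and put
\[
A(z_j)=\prod_{k=1}^{\lfloor j/2\rfloor}(z_j-s_k)^2 .
\]
Each $s_k$ is a nondegenerate minimizer of $A$. By Lemma \ref{lem:persist}(ii), the function $LA(z_j)+F(z_j,Z)$ has at least $\lfloor j/2\rfloor M_{j+1}=M_j$ nondegenerate minimizers for large $L$. As $\deg A\leq j$, the first step gives a multilinear $\widetilde A$ of degree at most $j$ that equals $A$ on $E_{j-1}$. We take $\Pi_j=L\widetilde A+\Pi_{j+1}$.

\smallskip
\noindent$\rhd$ \textit{Passing from $E_1$ to $\R^n$:}
By Lemma \ref{lem:persist}(ii), the polynomial $z_1^2+\Pi_2/L$ has at least $M_2$ nondegenerate minimizers in $\R^n$ for some large $L$. Since $z_1=\sum_iy_i$, it equals $\|Y\|_2^2+\Psi(Y)$, where
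\[
\Psi(Y)=2\sum_{i<k}y_iy_k+\frac1L\Pi_2(Y)
\]
is multilinear of degree at most $d$. For $\eta>0$ let $\Pi(V)=\eta^2\Psi((V-\one)/\eta)$, which is again multilinear of degree at most $d$. Then
\[
\eta^{-2}J(\one+\eta Y)=\sum_{i=1}^n\Big(y_i^2+\eta y_i^3+\frac{\eta^2}4y_i^4\Big)+\Psi(Y)\longrightarrow\|Y\|_2^2+\Psi(Y)
\]
as $\eta\to0$. By Lemma \ref{lem:persist}(i), $J$ has at least $M_2$ nondegenerate minimizers at distance $O(\eta)$ from $\one$. The number $M_2$ is \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:factorial}
For all $n\geq2$,
\[
\frac{(n-1)!}{2^{n-1}}\leq\Big\lfloor\frac n2\Big\rfloor!\,\Big\lfloor\frac{n-1}2\Big\rfloor!\leq\mu(n)<e^2n!.
\]
In particular, $\log\mu(n)=n\log n+O(n)$.
\end{corollary}
\begin{proof}
Take $d=n$ in Theorem \ref{thm:high}. Since $p(1,n)\geq\lfloor n/2\rfloor$, we obtain
\[
\mu(n)\geq\prod_{j=2}^n\Big\lfloor\frac j2\Big\rfloor=\Big\lfloor\frac n2\Big\rfloor!\,\Big\lfloor\frac{n-1}2\Big\rfloor!=(n-1)!\Big/\binom{n-1}{\lfloor n/2\rfloor}.
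\]
The binomial coefficient is at most $2^{n-1}$. The upper bound is in Proposition \ref{prop:upper}.
\end{proof}

\begin{corollary}\label{cor:rate}
For $4\leq d\leq n$ we have $p(n-d+1,d)\leq\mu(n,d)\leq p(n,d)$. Consequently, for every $d\geq4$,
\[
\Big\lfloor\frac d2\Big\rfloor\leq\rho_d=\rho_d^*\leq d-1 .
\]
\end{corollary}
\begin{proof}
The lower bound on $\mu(n,d)$ follows from Theorem \ref{thm:high}, and the upper bound holds because $J$ has degree at most $d$. Taking $n$-th roots gives $\rho_d=\rho_d^*$. Finally, $\rho_d^*\geq p(1,d)\geq\lfloor d/2\rfloor$, and $\rho_d^*\leq d-1$ by Proposition \ref{prop:upper}.
\end{proof}

\begin{example}
The synthetic instances of \cite{NG} have $n\leq20$ and $d\leq6$. Theorem \ref{thm:high} gives $\mu(n,6)\geq4\cdot3^{n-5}$. Some values in this range are:
\begin{center}
\begin{tabular}{r|r|r|r}
\hline
$n$ & $2^n$ & lower bound for $\mu(n,6)$ & lower bound for $\mu(n)$\\
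\hline
$9$ & $512$ & $324$ & $576$\\
$12$ & $4\,096$ & $8\,748$ & $86\,400$\\
$20$ & $1\,048\,576$ & $57\,395\,628$ & $1\,316\,818\,944\,000$\\
\hline
\end{tabular}
\end{center}
Any construction for general polynomials now transfers to Boolean programs. For instance, there is a nonnegative quartic form in four variables with exactly ten real projective zeros \cite{CLR}. An affine chart containing these zeros shows that $p(3,4)\geq10$, hence $\rho_4\geq10^{1/3}>2.15$.
\end{example}

\begin{remark}
For $d>4$, Niu and Glowinski restrict the penalized problem to a ball of radius $r>\sqrt n$, because $J$ may be unbounded below. The minimizers of Theorem \ref{thm:high} are interior to this ball when $\delta<r-\sqrt n$. They also pass any prescribed test on the distance to $\{\pm1\}^n$.
\end{remark}

The proof used only one property of $w$, namely a point where $w''>0$. The concavity assumed in \cite{BMC} is therefore the only way for a separable $C^2$ penalty to avoid factorial growth.

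\begin{corollary}\label{cor:other}
Let $\varphi\in C^2([-1,1])$, and consider $\sum_i\varphi(v_i)+\Pi(V)$ on $[-1,1]^n$ with $\Pi$ multilinear. If $\varphi$ is concave, every strict local minimizer is a vertex. Otherwise, for $2\leq d\leq n$, some $\Pi$ of degree at most $d$ gives at least \eqref{eq:lower} strict local minimizers.
\end{corollary}
\begin{proof}
In the first case the function is concave in each variable, so no coordinate of a strict local minimizer is interior. In the second case choose $v_0\in(-1,1)$ with $b=\varphi''(v_0)/2>0$. With $\Psi$ as above, take
\[
\Pi(V)=b\eta^2\,\Psi\Big(\frac{V-v_0\one}\eta\Big)-\sum_{i=1}^n\big[\varphi(v_0)+\varphi'(v_0)(v_i-v_0)\big].
\]
After substituting $V=v_0\one+\eta Y$ and dividing by $b\eta^2$, the function converges to $\|Y\|_2^2+\Psi(Y)$ as $\eta\to0$. We conclude by Lemma \ref{lem:persist}(i).
\end{proof}

\section{The QUBO And Max-Cut Problems}\label{sec:qubo}

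A polynomial of degree at most three has at most one strict local minimizer, as one sees by restricting it to the line through two of them. Theorem \ref{thm:high} thus says nothing for $d\leq3$. Nevertheless, the following holds.

\begin{theorem}\label{thm:qubo}
For every $M\geq2$ there are an integer $n$ and a multilinear $\Pi$ of degree two with the following property: at least $2^{n-9}$ open orthants of $\R^n$ each contain at least $M$ nondegenerate minimizers of \eqref{eq:J}. Consequently,
\[
2<\rho_2\leq\rho_3\leq3 .
\]
\end{theorem}

The difficulty is that each auxiliary variable confined to one well costs a factor $2$ in the comparison with $2^n$. We will confine only eight variables, however large $M$ is. They supply one positive fourth power. All other variables supply a cubic polynomial, and they do so for most choices of their signs.

\subsection{A Cubic Polynomial Plus One Fourth Power}

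\begin{proposition}\label{prop:cubic}
For every $M\geq2$ there are a linear form $\ell_0$ and a polynomial $C$ of degree at most three on $\R^{M-1}$ such that $\ell_0^4+C$ has at least $M$ nondegenerate minimizers.
\end{proposition}
\begin{proof}
For $Y=(y_1,\dots,y_{M-1})$ put $y_0=1-\sum_{i\geq1}y_i$ and $\ell_0=\sum_iiy_i$. With indices in $\{0,\dots,M-1\}$, define
\[
S=\sum_{i<j}(j-i)^2y_iy_j=\sum_ii^2y_i-\ell_0^2,\qquad
T=\sum_{i<j<k}(j-i)(k-j)(k-i)\,y_iy_jy_k .
\]
The polynomial $P=S^2-\theta T$ has the form $\ell_0^4+C$. We claim that, for small $\theta>0$, the $M$ vertices of the simplex $\{y_0\geq0,\dots,y_{M-1}\geq0\}$ are nondegenerate minimizers of $P$.

Near the vertex $y_i=1$, use the coordinates $x_j=(j-i)^2y_j$, $j\neq i$, and put $b_j=1/(j-i)$. The numbers $b_j$ are distinct, and $|b_j-b_k|=|j-k|/(|j-i||k-i|)$. Therefore
\[
S=\sum_{j\neq i}x_j+O(\|X\|_2^2),\qquad T=T_2(X)+O(\|X\|_2^3),\qquad
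T_2(X)=\sum_{\substack{j<k\\ j,k\neq i}}|b_j-b_k|\,x_jx_k .
\]
The vertex is thus a critical point of $P$, with quadratic part $(\sum_jx_j)^2-\theta T_2(X)$. We now use the classical fact that the real line is a metric space of negative type \cite{Schoenberg}. If $\sum_jx_j=0$ and $X\neq0$, then
\[
T_2(X)=\int_\R\Big(\sum_{b_j\leq s}x_j\Big)\Big(\sum_{b_k>s}x_k\Big)\,ds=-\int_\R\Big(\sum_{b_j\leq s}x_j\Big)^2ds<0 .
\]
Hence $(\sum_jx_j)^2$ is bounded away from zero on the compact set $\{\|X\|_2=1,\ T_2(X)\geq0\}$. The quadratic part is therefore positive definite for small $\theta>0$, and one value of $\theta$ serves for all $M$ vertices.
\end{proof}

\subsection{An Averaged Well}

We next compute the energy of a group of variables with a prescribed mean and a prescribed proportion of positive signs. Such branches are familiar from the mechanics of chains of bistable springs \cite{PT}.

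For $|h|<2/(3\sqrt3)$, the equation $w'(v)=v^3-v=h$ has three roots
\[
r_-(h)<-\tfrac1{\sqrt3}<r_0(h)<\tfrac1{\sqrt3}<r_+(h).
\]
For $\pi\in(0,1)$, the mean $m=\pi r_+(h)+(1-\pi)r_-(h)$ has a positive derivative with respect to $h$. The formula
\[
\wbar_\pi(m)=\pi w(r_+(h))+(1-\pi)w(r_-(h))
\]
thus defines a smooth function on an open set of pairs $(\pi,m)$, and $\wbar_\pi'(m)=h$. The three roots have sum zero. For $\pi=1/2$ this gives $m=-r_0/2$ and $h=2m-8m^3$, so
\begin{equation}\label{eq:wbar}
\wbar(m):=\wbar_{1/2}(m)=m^2-2m^4\qquad\text{on }I=\Big(-\tfrac1{\sqrt{12}},\tfrac1{\sqrt{12}}\Big).
\end{equation}
Note that $-1/4\in I$. Expanding \eqref{eq:wbar} at this point gives, for $\sigma>0$,
\begin{equation}\label{eq:expand}
\frac1{2\sigma^3}\,\wbar\Big(-\frac14+\sigma s\Big)=\frac{s^2}{8\sigma}+s^3-\sigma s^4+(\text{an affine function of }s).
\end{equation}

\begin{proposition}\label{prop:network}
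For every $M\geq2$ there are $k\geq1$, $\beta\in\R$, positive numbers $\kappa_1,\dots,\kappa_k$ and a multilinear polynomial $B$ of degree at most two such that
\begin{equation}\label{eq:F}
F(z,m_1,\dots,m_k)=z^4+\beta z^2+\sum_{j=1}^k\kappa_j\wbar(m_j)+B(z,m_1,\dots,m_k)
\end{equation}
has at least $M$ nondegenerate minimizers in $\R\times I^k$.
\end{proposition}
\begin{proof}
Cubes of linear forms span the cubic forms, and every real number is a cube. The polynomial of Proposition \ref{prop:cubic} can therefore be written as
\[
P=\ell_0^4+\sum_{j=1}^k\ell_j^3+q,
\]
with linear forms $\ell_j$ and $\deg q\leq2$. We may assume that the list $\ell_1,\dots,\ell_k$ contains both $y_i$ and $-y_i$ for every $i\geq1$, since their cubes cancel. The map $Y\mapsto(\ell_0(Y),\dots,\ell_k(Y))$ is then an isomorphism onto a subspace $E$ of $\R^{1+k}$. Denote the coordinates of $\R^{1+k}$ by $(z,s_1,\dots,s_k)$. A nonzero vector of $E$ has at least two nonzero coordinates $s_j$, so $E$ contains no $s_j$-axis.

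Extend $q$ from $E$ to a polynomial $\tilde q$ of degree at most two on $\R^{1+k}$, and let $D$ be the squared Euclidean distance to $E$. The coefficient of $s_j^2$ in $D$ is positive. For large $L$, the coefficient of $s_j^2$ in $LD+\tilde q$ can thus be written as $1/(8\sigma_j)$, where $\sigma_j>0$ and $\sigma_j\to0$ as $L\to\infty$. Consider
\begin{equation}\label{eq:FL}
LD+\Big[z^4+\sum_{j=1}^k(s_j^3-\sigma_js_j^4)+\tilde q\Big].
\end{equation}
The bracket converges to a polynomial whose restriction to $E$ is $P$. Apply Lemma \ref{lem:persist}(ii) on $E^\perp\times E$. For large $L$, the function \eqref{eq:FL} has $M$ nondegenerate minimizers, and they stay bounded as $L\to\infty$.

Put $m_j=-1/4+\sigma_js_j$ and $\kappa_j=1/(2\sigma_j^3)$, and let $\beta$ be the coefficient of $z^2$ in $LD+\tilde q$. By \eqref{eq:expand}, the function \eqref{eq:FL} takes the form \eqref{eq:F}. For large $L$, all coordinates $m_j$ of the $M$ minimizers lie in $I$.
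\end{proof}

We now replace each averaged well by a group of true double wells.

\begin{proposition}\label{prop:groups}
For every $M\geq2$ there are $n'\geq1$, $\beta'\in\R$ and a multilinear polynomial $B'(t,U)$ of degree at most two on $\R\times\R^{n'}$ with the following property. For at least $2^{n'-1}$ open orthants $\mathcal O\subset\R^{n'}$, the function
\begin{equation}\label{eq:Phi}
\Phi(t,U)=\frac27t^4+\beta't^2+\sum_{i=1}^{n'}w(u_i)+B'(t,U)
\end{equation}
has at least $M$ nondegenerate minimizers in $\R\times\mathcal O$.
\end{proposition}
\begin{proof}
Fix $F$ as in Proposition \ref{prop:network}. For a large integer $N$, put $N_j=\lceil\kappa_jN\rceil$ and $n'=\sum_jN_j$. Divide the coordinates of $U\in\R^{n'}$ into groups of sizes $N_1,\dots,N_k$, and let $\bar u_j$ be the mean of group $j$. Define
\[
\Phi_N(z,U)=\sum_{i=1}^{n'}w(u_i)+N\big[z^4+\beta z^2+B(z,\bar u_1,\dots,\bar u_k)\big].
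\]
The groups are disjoint, so the last term in the bracket is multilinear in $(z,U)$. The substitution $z=(2/(7N))^{1/4}t$ brings $\Phi_N$ to the form \eqref{eq:Phi}.

\smallskip
\noindent$\rhd$ \textit{Reduction to the group means:}
Fix an orthant $\mathcal O$ in which the proportion $\pi_j$ of positive signs in group $j$ lies in $(0,1)$ for all $j$. We work in the convex part of $\mathcal O$ where all $|u_i|>1/\sqrt3$, so that $w''(u_i)>0$. Fix $z$ and the means $\bar u_j=m_j$, with $m_j$ in the domain of $\wbar_{\pi_j}$. On this affine slice the bracket is constant, so $\Phi_N$ has a positive definite Hessian there. Its critical point on the slice is given by $u_i=r_\pm(h_j)$ for $i$ in group $j$, where the sign is that of $\mathcal O$ and $h_j=\wbar_{\pi_j}'(m_j)$. The critical value, divided by $N$, is
\begin{equation}\label{eq:reduced}
z^4+\beta z^2+\sum_{j=1}^k\frac{N_j}N\,\wbar_{\pi_j}(m_j)+B(z,m_1,\dots,m_k).
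\end{equation}
The Hessian of the critical value is the Schur complement of the slice block in the Hessian of $\Phi_N$. Each nondegenerate minimizer of \eqref{eq:reduced} therefore gives one of $\Phi_N$ in $\R\times\mathcal O$, and distinct ones remain distinct.

\smallskip
\noindent$\rhd$ \textit{Counting the orthants:}
As $N\to\infty$ and all $\pi_j\to1/2$, the function \eqref{eq:reduced} converges to $F$ on $\R\times I^k$. By Lemma \ref{lem:persist}(i), there are $N_0$ and $\zeta\in(0,1/2)$ such that \eqref{eq:reduced} has at least $M$ nondegenerate minimizers whenever $N\geq N_0$ and $\max_j|\pi_j-1/2|<\zeta$. By Chebyshev's inequality, the proportion of orthants violating the last condition is at most $\sum_j1/(4\zeta^2N_j)$. This is less than $1/2$ for large $N$.
\end{proof}

\subsection{Eight Variables for The Fourth Power}

The variable $t$ in \eqref{eq:Phi} cannot be taken as one more double well, because we have no control over the sign of $\beta'$. We obtain it as a collective coordinate of eight double wells.

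\begin{proof}[Proof of Theorem \ref{thm:qubo}]
Fix $\Phi$ as in Proposition \ref{prop:groups}. In $\R^8$, let $\Xi=(1,1,1,1,-1,-1,-1,-1)$, let $\mathcal P$ be the orthogonal projector onto $\{\one,\Xi\}^\perp$, and put
\[
H=\frac{21}8\one\one^\top+\frac12\mathcal P .
\]
The diagonal entries of $\mathcal P$ are $3/4$, so those of $H$ are $3$. Also $H\Xi=0$ and $H\one=21\cdot\one$. For $R>0$ and $X\in\R^8$, write $X=R\one+Y$ and define
\[
G_R(X)=\frac{R^2}2Y^\top HY+R\sum_{i=1}^8y_i^3+\frac14\sum_{i=1}^8y_i^4-\frac12\|Y\|_2^2+(\beta'+4)y_1y_2 .
\]
Since
\[
w(R+y)=w(R)+w'(R)y+\tfrac12(3R^2-1)y^2+Ry^3+\tfrac14y^4,
\]
the difference $G_R(X)-\sum_iw(x_i)$ is multilinear of degree at most two. As $B'$ is affine in $t$, the function
\[
J_R(X,U)=G_R(X)+\sum_{i=1}^{n'}w(u_i)+B'\big(\tfrac18\Xi^\top X,\,U\big)
\]
has the form \eqref{eq:J}, with $n=n'+8$ and $\Pi$ multilinear of degree two.

\smallskip
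\noindent$\rhd$ \textit{The limit $R\to\infty$:}
We use the coordinates $t,\tau\in\R$ and $\Omega\in\{\one,\Xi\}^\perp$ defined by
\[
Y=t\,\Xi+\frac1R\Big[\Big(\tau-\frac{t^2}7\Big)\one+\Omega\Big].
\]
This is a polynomial change of variables with a polynomial inverse, and $t=\frac18\Xi^\top X$. The entries of $\Xi$ satisfy $\xi_i^2=1$ and $\sum_i\xi_i^3=0$. Hence
\begin{align*}
\frac{R^2}2Y^\top HY&=84\Big(\tau-\frac{t^2}7\Big)^2+\frac14\|\Omega\|_2^2,\\
R\sum_iy_i^3&=24t^2\Big(\tau-\frac{t^2}7\Big)+O(1/R),\\
\frac14\sum_iy_i^4&=2t^4+O(1/R),\\
-\frac12\|Y\|_2^2+(\beta'+4)y_1y_2&=\beta't^2+O(1/R).
\end{align*}
Here $O(1/R)$ denotes a polynomial of bounded degree whose coefficients are $O(1/R)$. In the sum, the terms in $\tau t^2$ cancel, and the coefficient of $t^4$ is $\frac{12}7-\frac{24}7+2=\frac27$. In these coordinates we therefore have
\[
J_R\longrightarrow\Phi(t,U)+84\tau^2+\frac14\|\Omega\|_2^2 .
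\]

\smallskip
\noindent$\rhd$ \textit{Conclusion:}
Apply Lemma \ref{lem:persist}(i) to the finitely many minimizers provided by Proposition \ref{prop:groups}. For large $R$ they give distinct nondegenerate minimizers of $J_R$, with $U$ in the same orthant as before and with $X=R\one+O(1)$ positive. So at least $2^{n'-1}=2^{n-9}$ orthants each contain $M$ of them.

Taking $M=2^{10}$, we get $\mu(n,2)\geq2^{n+1}$ for some $n$. Proposition \ref{prop:upper} now gives $\rho_2\geq2^{1+1/n}>2$ and $\rho_2\leq\rho_3\leq3$.
\end{proof}

\subsection{Removing The Linear Term}

Up to a constant, a Max-Cut objective with real weights is a multilinear quadratic form.

\begin{corollary}\label{cor:maxcut}
For every $n$ there is a Max-Cut objective with real weights on $n+2$ vertices for which \eqref{eq:J} has at least $\mu(n,2)$ nondegenerate minimizers. The growth rate for Max-Cut is therefore also $\rho_2>2$.
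\end{corollary}
\begin{proof}
By Lemma \ref{lem:sard}, there is an objective $\Pi=Q+\ell$, with $Q$ a multilinear quadratic form and $\ell$ a linear form, for which $J$ has $\mu(n,2)$ nondegenerate minimizers. Add two variables $x,x'$ and take the objective
\[
Q(V)+\frac xR\,\ell(V)-(R^2-1)xx' .
\]
Put $x=R+s/R$ and $x'=R+s'/R$. Since $w'(R)=(R^2-1)R$, the new functional, minus a constant, converges as $R\to\infty$ to
\[
J(V)+\tfrac32(s^2+s'^2)-ss' .
\]
The quadratic form in $(s,s')$ is positive definite, and Lemma \ref{lem:persist}(i) applies.
\end{proof}

\begin{remark}\label{rmk:units}
In the language of dynamical systems, Corollary \ref{cor:maxcut} gives a constant $\rho>2$ with the following property. For all large $n$, there is a symmetric matrix $(q_{ij})$ such that
\[
\dot v_i=v_i-v_i^3-\sum_{j\neq i}q_{ij}v_j,\qquad i=1,\dots,n,
\]
has at least $\rho^n$ exponentially stable steady states. The same points are exponentially stable for $m\ddot V+\gamma\dot V+\nabla J(V)=0$, for all $m,\gamma>0$. By Lemma \ref{lem:persist}(i), these properties hold on an open set of couplings.
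\end{remark}

\section{Conclusion and Perspective}\label{sec:conclusion}

In this paper, we have bounded the number of local minimizers that the quartic penalty of \cite{NG} can produce from a program with $2^n$ feasible points. The maximum is $n!\,e^{O(n)}$ in general. In each degree $d\geq4$ it has the same growth rate as for arbitrary polynomials, and in degree two it grows exponentially faster than $2^n$. These are worst-case statements, valid for each fixed $\varepsilon$. They are compatible with the count $2^n$ in a ball for a fixed objective and small $\varepsilon$, because the coefficients of $\varepsilon\Pi$ are large in our constructions.

Several questions remain. First, we have not found the value of any $\rho_d$ with $d\geq2$. For $d\geq4$, Corollary \ref{cor:rate} identifies this with the corresponding problem for general polynomials, and for $d=2$ we do not know whether $\rho_2<3$. Second, the two bounds on $\mu(n)^{1/n}$ still differ asymptotically by a factor $2$. Third, the proof of Theorem \ref{thm:qubo} takes several successive limits and gives no useful estimate of $n$. It would be interesting to know the smallest QUBO instance with more than $2^n$ local minimizers, and whether unweighted Max-Cut instances of this kind exist.

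\end{document}
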